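\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\lam{\lambda}
\def\Lam{\Lambda}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\im}{Im}

\title{Horn inequalities for the eigenvalues of mass-spring systems with Hermitian damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

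\begin{document}
\maketitle

\begin{abstract}
For given positive definite mass and stiffness matrices $M,K$, we determine which lists of numbers in $\C\setminus[0,\infty)$ are the eigenvalues of $\lam^2M+\lam D+K$ for some Hermitian, not necessarily semidefinite, damping matrix $D$. This covers all asymptotically stable spectra. For each sign characteristic, the conditions are one equation and an explicit finite list of inequalities between products of eigenvalues and products of undamped frequencies. For overdamped systems, where $D$ is positive definite, they are Horn's inequalities. More precisely, the squared undamped frequencies range over the spectra of products of two positive semidefinite matrices whose eigenvalues are the moduli of the eigenvalues of negative and of positive type. In this form the overdamped result also holds for singular $K\geq0$.
\end{abstract}

\section{Introduction}

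Let $M,D,K\in\C^{n\times n}$ be Hermitian with $M>0$ and $K>0$. The free motion of the mass-spring system $M\ddot x+D\dot x+Kx=0$ is governed by the $2n$ eigenvalues of
\begin{equation}\label{qep}
P(\lam)=\lam^2M+\lam D+K.
\end{equation}
For $D=0$ these are $\pm \mathrm i\omega_1,\ldots,\pm \mathrm i\omega_n$, where $\omega_1\geq\cdots\geq\omega_n>0$ are the \emph{undamped frequencies}. In a design problem $M$ and $K$ are usually given, while $D$ is supplied by dampers or by velocity feedback. One then wants to know where $D$ can move the eigenvalues.

Alam, Mehrmann and Truhar \cite{AMT} construct damping matrices that move a pair $\pm \mathrm i\omega$ off the imaginary axis and keep the rest of the spectrum fixed. In their construction the two new eigenvalues always have product $\omega^2$. A damping matrix that couples the modes has more freedom, but the relation $\prod|\lam_j|=\prod\omega_i^2$ is not the only restriction that remains.

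\begin{example}\label{ex:two}
Let $n=2$ and let $\lam_1<\lam_2<\lam_3<\lam_4<0$ have product $\omega_1^2\omega_2^2$. By Theorem~\ref{main} below, these are the eigenvalues of $P$ for some Hermitian $D$ if and only if
\[
\max\{\lam_1\lam_4,\lam_2\lam_3\}\leq\omega_1^2\leq\lam_1\lam_3
\qquad\text{or}\qquad \omega_1^2\geq\lam_1\lam_2 .
\]
The two alternatives belong to the two possible sign characteristics. The first is the overdamped case.
\end{example}

The factorization theory of \eqref{qep} is classical, see \cite{GLR,KL,Ves}. If no eigenvalue is real and $M=I_n$, then $P(\lam)=(\lam-Z^*)(\lam-Z)$ and $K=Z^*Z$, so the question is answered by the Weyl--Horn theorem on eigenvalues and singular values \cite{H54}. The smallest spectral abscissa for given $M,K$ is studied in \cite{FL}, and for $n=2$ recently in \cite{AGZ}. For the inverse problem in which all three coefficients are unknown, see \cite{LZ}. We are not aware of a description of the attainable spectra for general $n$ when real eigenvalues are allowed, even for overdamped systems.

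We give such a description for all spectra in $\C\setminus[0,\infty)$. It is modelled on the solution of Horn's problem on sums of Hermitian matrices \cite{H62} by Klyachko \cite{K98} and Knutson and Tao \cite{KT}, and Horn's problem turns out to be its overdamped case. A geometric reason to expect a connection is Speyer's reading \cite{Spe} of Horn's problem as the intersection of a determinantal plane curve with three lines. Here the curve $\det(xM+yD+zK)=0$ is intersected with the line $y=0$ and the conic $y^2=xz$.

The result is stated in Section~\ref{sec:ineq}. In Section~\ref{sec:iso} we use the $J$-Hermitian linearization of \cite{AMT,Ves} to show that the logarithms of the undamped frequencies form a moment map. In Section~\ref{sec:model} we construct an additive problem with the same moment image, and in Section~\ref{sec:schubert} we compute this image. Overdamped problems are treated in Section~\ref{sec:hyp}. Outside the overdamped case the matrix $D$ may have to be indefinite, see Remark~\ref{rem:psd}.

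Eigenvalues are listed with their algebraic multiplicities. We write $[X,Y]=XY-YX$, use the Frobenius norm, and denote by $\imath_\pm(H)$ the number of positive or negative eigenvalues of a Hermitian operator $H$. The orthogonal projector onto a subspace $V$ is $\Pi_V$. For $I\subset\{1,\ldots,n\}$, we let $\C^I$ be the span of the $e_i$ with $i\in I$, put $\Pi_I=\Pi_{\C^I}$, and write $c_I=\sum_{i\in I}c_i$ for a vector $c$.

\begin{definition}\label{def:mark}
A \emph{marked spectrum} $\Lam$ is a list $\lam_1,\ldots,\lam_{2n}$ in $\C\setminus[0,\infty)$, together with an integer $0\leq m\leq n$ and a division of $\{1,\ldots,2m\}$ into $m$ \emph{rises} and $m$ \emph{falls}, such that
\begin{itemize}
\item[(a)] $\lam_1\leq\cdots\leq\lam_{2m}<0$, and $\lam_{2l}=\overline{\lam_{2l-1}}$ for $m<l\leq n$;
\item[(b)] $\nu_j:=\#\{\text{rises}\leq j\}-\#\{\text{falls}\leq j\}\geq0$ for $0\leq j\leq 2m$.
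\end{itemize}
We call $(2l-1,2l)$, $l>m$, a \emph{conjugate pair}. It may represent a double real eigenvalue. The \emph{level} of $j$ is $h_j=\max\{\nu_{j-1},\nu_j\}$ for $j\leq2m$, and $h_j=0$ for $j>2m$.
\end{definition}

If the eigenvalues of $P$ are simple and avoid $[0,\infty)$, then they have a natural marking, in which $\nu_j=\imath_-(P(\lam))$ for $\lam$ slightly larger than $\lam_j$. The rises and falls are then the eigenvalues of negative and of positive type, respectively. Thus the marking is the sign characteristic of $P$.

\section{Inequalities between eigenvalues and undamped frequencies}\label{sec:ineq}

Fix a marked spectrum $\Lam$. A \emph{pairing} $\pi$ of a set $S\subset\{1,\ldots,2n\}$ is a partition of $S$ into pairs $(i,j)$ with $i<j$, each of which is a conjugate pair or consists of a rise $i$ and a fall $j$. We call $S$ \emph{admissible} if it has a pairing. In that case the sublist $\Lam_S$ is again a marked spectrum. Two pairs \emph{cross} if $i<i'<j<j'$, and $\operatorname{cr}(\pi)$ is the number of crossings. Let $w(\pi)$ be the list of the differences $h_i-h_j$, $(i,j)\in\pi$.

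To $I=\{i_1<\cdots<i_k\}\subset\{1,\ldots,n\}$ we attach the partition $\kappa(I)=(i_k-k,\ldots,i_1-1)$. For admissible $S$ with $|S|=2k$ we define
\begin{equation}\label{defN}
N(S,I)=\sum_{\pi\text{ pairing of }S}(-1)^{\operatorname{cr}(\pi)}\,\mathsf K_{\kappa(I),w(\pi)} .
\end{equation}
Here the Kostka number $\mathsf K_{\kappa,w}$ is the coefficient of $t_1^{w_1}\cdots t_k^{w_k}$ in the Schur polynomial $s_\kappa(t_1,\ldots,t_k)$. It is zero if an entry of $w$ is negative. The integers $N(S,I)$ depend only on the sequence of rises and falls, and not on the values $\lam_j$.

\begin{theorem}\label{main}
Let $M,K>0$ have undamped frequencies $\omega_1\geq\cdots\geq\omega_n$. A list of $2n$ numbers in $\C\setminus[0,\infty)$ is the list of eigenvalues of $\lam^2M+\lam D+K$ for some Hermitian $D$ if and only if it can be arranged as a marked spectrum for which
\begin{equation}\label{horn}
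\prod_{i=1}^n\omega_i^2=\prod_{j=1}^{2n}|\lam_j|,
\qquad\text{and}\qquad
\prod_{i\in I}\omega_i^2\ \geq\ \prod_{j\in S}|\lam_j|\quad\text{whenever }N(S,I)\neq0 .
\end{equation}
It suffices to impose the inequalities with $|N(S,I)|=1$. If the $2n$ numbers are distinct, then \eqref{horn} holds for a given marking if and only if $D$ can be chosen with these eigenvalues and this sign characteristic. If $M$ and $K$ are real, then $D$ can be chosen real.
\end{theorem}

In particular, the conditions for each marking define a convex polyhedral cone in the logarithms, and the arguments of the nonreal eigenvalues do not enter.

After a congruence we may assume that $M=I_n$, and we do so from now on. We put
\[
a_j=\log|\lam_j|,\qquad c_i=\log\omega_i^2,\qquad \cC=\{c\in\R^n:c_1>\cdots>c_n\}.
\]
We call $\Lam$ \emph{generic} if the $\lam_j$ are distinct and, for every pairing $\pi$ of $\{1,\ldots,2n\}$, the $n$ sums $a_i+a_j$, $(i,j)\in\pi$, are distinct. If $S$ and its complement $S^c$ are admissible, then $\Lam_S$ inherits this property. \emph{Until the proof of Theorem~\ref{main} at the end of Section~\ref{sec:schubert}, $\Lam$ is generic.}

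For admissible $S$, let $\nu^c_j$ be defined like $\nu_j$, but counting only the indices outside $S$. We will use the number
\begin{equation}\label{defd}
d(S)=\sum_{\text{rises }j\in S}\nu^c_j-\sum_{\text{falls }j\in S}\nu^c_j
\end{equation}
and the identity
\begin{equation}\label{inv}
\#\{(p,q):p\in I,\ q\notin I,\ p<q\}=k(n-k)-|\kappa(I)|,\qquad k=|I|.
\end{equation}

We need two standard facts about a torus acting on a connected symplectic manifold $\cX$ with a moment map $\Phi$ that is proper as a map into an open convex set. First, $\Phi(\cX)$ is convex and $\Phi$ is open as a map onto its image, see \cite[Section~4]{LMTW} and \cite[Theorem~10 and Section~7]{BK}. The second is the local normal form \cite{GS}. For $t$ in the Lie algebra $\mathfrak h_x$ of the stabilizer of $x$, the Hessian of $\langle t,\Phi\rangle$ at $x$ has the form $\sum_\rho\rho(t)|z_\rho|^2$, where the $\rho$ are the weights at $x$. Small invariant neighbourhoods of $x$ are mapped onto neighbourhoods of $\Phi(x)$ in $\Phi(x)+\Gamma_x$, where $\Gamma_x$ is the dual cone of
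\[
\Gamma_x^*=\{t\in\mathfrak h_x:\rho(t)\geq0\text{ for all }\rho\}.
\]

Let $\mathbb T$ be the group of diagonal unitary $n\times n$ matrices, acting on tuples of $n\times n$ matrices by conjugation. If $\Pi_I$ commutes with the tuple $x$, then $x$ is a critical point of $\Phi_I$. By its \emph{index} we mean half the number of negative squares of the Hessian. We call $(x,I)$ a \emph{wall} if $0<|I|<n$, $\Pi_I$ commutes with $x$, and the index is zero.

\begin{lemma}\label{lem:wall}
Let $\cX$ be a nonempty connected $\mathbb T$-invariant manifold of tuples of matrices, with an invariant symplectic form and a proper moment map $\Phi:\cX\to\cC$. Then $\sum_i\Phi_i$ is a constant $\sigma$, and
\[
\Phi(\cX)=\Big\{c\in\cC:\ \sum_ic_i=\sigma,\quad c_I\geq\Phi_I(x)\text{ for every wall }(x,I)\Big\}.
\]
\end{lemma}

\begin{proof}
Scalar matrices act trivially, so $\sum\Phi_i$ is constant. By the two facts above, $\Phi(\cX)$ coincides with $\Phi(x)+\Gamma_x$ near $\Phi(x)$ and is contained in this cone. This gives the inclusion $\subset$.

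Each weight is a restriction of a form $t_p-t_q$. Let $t\in\Gamma_x^*$ and $I=\{i:t_i\geq\tau\}$ for some $\tau$. Then $\Pi_I$ is a polynomial in $\diag(t)$, so it commutes with $x$. Also $\rho(t)\geq0$ implies $\rho(1_I)\geq0$. Hence $\Gamma_x^*$ is generated by $\pm(1,\ldots,1)$ and the indicator vectors $1_I$ of the walls $(x,I)$.

Let $c$ belong to the right hand side, and join a point of $\Phi(\cX)$ to $c$ by a segment. Since $\Phi(\cX)$ is closed in $\cC$, the segment has a last point $\Phi(x)$ in $\Phi(\cX)$. By the preceding paragraph $c-\Phi(x)\in\Gamma_x$. If $c\neq\Phi(x)$, the segment would therefore continue inside $\Phi(\cX)$.
\end{proof}

\section{Quadratic polynomials with prescribed eigenvalues}\label{sec:iso}

Let $\cM(\Lam)$ be the set of Hermitian pairs $(D,K)$ for which $\lam^2I_n+\lam D+K$ has the eigenvalues and the sign characteristic $\Lam$. Then $K>0$, because $P$ is nonsingular on $[0,\infty)$. The type of a simple real eigenvalue is locally constant, so $\cM(\Lam)$ is open and closed in a level set of the map $(D,K)\mapsto\det P$. Let $\cX(\Lam)$ be the subset on which $K=\diag(e^{c_1},\ldots,e^{c_n})$ with $c\in\cC$, and put $\Phi(D,K)=c$. The identity
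\begin{equation}\label{bound}
\|D\|^2=\sum_j\lam_j^2+2\tr K
\end{equation}
shows that $\Phi:\cX(\Lam)\to\cC$ is proper, and that $\tr K$ is a proper function on $\cM(\Lam)$.

Every pairing $\pi$ of $\{1,\ldots,2n\}$ gives a point of $\cM(\Lam)$, namely the \emph{modal system}
\[
P_\pi(\lam)=\diag\big((\lam-\lam_i)(\lam-\lam_j)\big)_{(i,j)\in\pi}.
\]
After a permutation it lies in $\cX(\Lam)$.

\begin{lemma}\label{lem:conn}
The sets $\cM(\Lam)$ and $\cX(\Lam)$ are connected manifolds, and the map $(D,K)\mapsto\det P$ defining each of them is a submersion at all their points.
\end{lemma}

\begin{proof}
Let $C_P=\left[\begin{smallmatrix}0&I_n\\-K&-D\end{smallmatrix}\right]$. By Newton's identities, a real linear combination of the differentials of the coefficients of $\det P$ has the form
\[
\tr(g(C_P)\dot C_P)=-\tr(g_{12}\dot K)-\tr(g_{22}\dot D),
\]
where $g$ is a real polynomial of degree less than $2n$ and the $g_{pq}$ are the blocks of $g(C_P)$. Suppose that this form equals $\tr(Y\dot K)$ with $Y$ Hermitian. Then $g_{22}=0$ and $g_{12}=-Y$. Comparing blocks in $[g(C_P),C_P]=0$ gives
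\begin{equation}\label{lagr}
g_{11}=-YD,\qquad g_{21}=YK=KY,\qquad [KY,D]=0 .
\end{equation}
If $Y=0$, then $g(C_P)=0$, and $g=0$ because the eigenvalues are simple. Hence the map is a submersion, and $\cM(\Lam)$ is a manifold of dimension $2n^2-2n$. By unitary invariance, the map remains a submersion when $K$ is restricted to diagonal matrices with distinct entries.

On each component of $\cM(\Lam)$ the function $\tr K$ has a minimum. There \eqref{lagr} holds with $Y=I_n$, so $D$ and $K$ commute. Since $U(n)$ is connected, each component contains some $P_\pi$.

Suppose that $\pi$ has a crossing $i<i'<j<j'$. Put $A=\diag(\lam_i,\lam_{i'})$ and $B=U\diag(\lam_j,\lam_{j'})U^*$ with $U\in U(2)$. Then $\Delta=B-A>0$. The monic polynomial
\[
\Delta^{1/2}(\lam-B)\Delta^{-1}(\lam-A)\Delta^{1/2}
\]
has these four eigenvalues, and it is Hermitian because $\lam-A=(\lam-B)+\Delta$. Varying $U$ joins $P_\pi$ to the modal system with the pairs $(i,j')$ and $(i',j)$ instead. This exchange increases $\sum_{(i,j)\in\pi}(j-i)^2$, so repeating it leads to the unique pairing without crossings. Thus $\cM(\Lam)$ is connected.

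The pairs in $\cM(\Lam)$ with a common invariant subspace of dimension $k$, $0<k<n$, form a semialgebraic set of dimension at most
\[
2kl+(2k^2-2k)+(2l^2-2l)=2n^2-2n-2kl,\qquad l=n-k.
\]
At all other points, \eqref{lagr} forces $KY$ to be scalar. This means that $(D,K)\mapsto K$ is a submersion there from $\cM(\Lam)$ to the hypersurface $\det K=\prod|\lam_j|$, in which the matrices with a multiple eigenvalue have codimension three. So the set on which $K$ has a multiple eigenvalue has codimension at least two in $\cM(\Lam)$, and its complement is connected. The quotient of this complement by $U(n)$ is $\cX(\Lam)/\mathbb T$. Hence $\cX(\Lam)$ is connected.
\end{proof}

The form in the next lemma is a restriction of the standard two-form on a conjugacy class \cite{AMM}. That form is not closed in general, but it becomes closed on linearizations of \eqref{qep} with diagonal $K$.

\begin{lemma}\label{lem:symp}
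The manifold $\cX(\Lam)$ has a $\mathbb T$-invariant symplectic form with moment map $\Phi$.
\end{lemma}

\begin{proof}
Let $\Omega=K^{1/2}$ and identify $(D,K)$ with
\[
\cA=\begin{bmatrix}-D&-\Omega\\ \Omega&0\end{bmatrix},\qquad\text{so that}\qquad
\cA^{-1}=\begin{bmatrix}0&\Omega^{-1}\\-\Omega^{-1}&-\Omega^{-1}D\Omega^{-1}\end{bmatrix}.
\]
Put $J=\diag(-I_n,I_n)$ and $X^\dagger=JX^*J$. Then $\cA^\dagger=\cA$, and $\cA$ has the eigenvalues $\Lam$. By Lemma~\ref{lem:conn}, the tangent space is $\mathcal R_1\cap\mathcal R_2$, where
\[
\mathcal R_1=\{[\eta,\cA]:\eta^\dagger=-\eta\},\qquad
\mathcal R_2=\left\{\begin{bmatrix}-\dot D&-\dot\Omega\\ \dot\Omega&0\end{bmatrix}:\dot D=\dot D^*,\ \dot\Omega\text{ real diagonal}\right\}.
\]
For $R=[\eta,\cA]$ and $R'=[\eta',\cA]$ define
\[
\varpi(R,R')=\tfrac12\im\tr\big(R'(\cA^{-1}\eta+\eta\cA^{-1})\big)
=\tfrac12\im\tr\big(\eta'\cA\eta\cA^{-1}-\eta\cA\eta'\cA^{-1}\big).
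\]
The two expressions show that $\varpi$ is a well-defined invariant two-form on the whole similarity class of $\cA$.

\emph{Closedness.} Write $\cA=g\cA_0g^{-1}$, $\theta=g^{-1}dg$ and $\theta'=\cA_0\theta\cA_0^{-1}$. Then $\varpi$ pulls back to $-\frac12\im\tr(\theta\wedge\theta')$. From $d\theta=-\theta\wedge\theta$ and $d\theta'=-\theta'\wedge\theta'$ we obtain
\[
3\,d\tr(\theta\wedge\theta')=\tr(\theta-\theta')^{\wedge3}=\tr(\cA^{-1}d\cA)^{\wedge3}.
\]
On $\cX(\Lam)$, both $\cA^{-1}d\cA$ and $d\cA\,\cA^{-1}$ are block triangular, with both diagonal blocks equal to the diagonal matrix $\Omega^{-1}d\Omega$. Hence $d\varpi=0$.

\emph{Moment map.} The action is generated by $\eta=\mathrm i\diag(t,t)$ with $t\in\R^n$. The same triangular forms give $\varpi([\eta,\cA],\cdot)=2\sum t_i\,d\omega_i/\omega_i=d\langle t,\Phi\rangle$.

\emph{Nondegeneracy.} Let $R=[\eta,\cA]$ be a tangent vector in the kernel of $\varpi$, and put $Z=\cA^{-1}\eta+\eta\cA^{-1}$. The form $\im\tr(R'Z)$ is a perfect pairing between matrices with $R'^\dagger=R'$ and matrices with $Z^\dagger=-Z$. Thus $Z=Z_1+Z_2$, where $Z_p$ annihilates $\mathcal R_p$. The matrix $Z_1$ commutes with $\cA$. Replacing $\eta$ by $\eta-\frac12\cA Z_1$, we may assume that $Z=Z_2$. This says that $Z_{11}=0$ and that the diagonal of $Z_{12}$ is real.

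Write $\eta=\left[\begin{smallmatrix}u&q\\q^*&v\end{smallmatrix}\right]$ with $u,v$ skew-Hermitian. The equations $Z_{11}=0$ and $R_{22}=0$ read $q^*\Omega-\Omega q=0$ and $q^*\Omega+\Omega q=0$, so $q=0$. Next, $R_{21}=v\Omega-\Omega u$ is real diagonal, and so is its adjoint $u\Omega-\Omega v$. Since the $\omega_i$ are distinct, $u=v$ is diagonal. Finally, $Z_{12}=2u\Omega^{-1}$ has real diagonal, so $u=0$ and $R=0$.
\end{proof}

If $\Pi_I$ commutes with a point of $\cX(\Lam)$, then $P=P_1\oplus P_2$ with $P_1$ acting on $\C^I$. The marked spectra of the summands are $\Lam_S$ and $\Lam_{S^c}$ for some $S$, and $\Phi_I=a_S$. We say that the point has \emph{type} $(S,I)$.

\begin{lemma}\label{lem:index}
At a point of $\cX(\Lam)$ of type $(S,I)$, the index of $\Phi_I$ is $|\kappa(I)|-d(S)$.
\end{lemma}

\begin{proof}
Let $k=|I|$ and $l=n-k$. At nearby points let $P_p=\lam^2+\lam D_p+K_p$, $p=1,2$, be the diagonal blocks of $P$, and let $E\in\C^{k\times l}$ be the off-diagonal block of $D$. Then
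\[
\det P=\det P_1\det P_2\,\det(I_k-\lam^2P_1^{-1}EP_2^{-1}E^*).
\]
In particular, every $E$ is a tangent direction. Let $\gamma$ consist of small circles around the $\lam_j$, $j\in S$. We integrate $\log(-\lam)$ against the logarithmic derivative of both sides over $\gamma$, and integrate by parts in the last factor. On $\cX(\Lam)$ this gives
\[
a_S=\Phi_I+\tr(\cT(E)E^*)+O(\|E\|^4),\qquad
\cT(E)=\frac1{2\pi \mathrm i}\oint_\gamma\lam P_1^{-1}EP_2^{-1}\,d\lam .
\]
So the index is $\imath_+(\cT)$.

On $\C^{k\times l}$ define $\delta_DX=D_1X-XD_2$ and $\delta_KX=K_1X-XK_2$, and consider the Hermitian operator
\[
\cB=\begin{bmatrix}D_1\delta_D-\delta_K&\delta_D\\ \delta_D&K_1^{-1}\delta_K\end{bmatrix}.
\]
Comparing coefficients shows that $\cB(X_1,X_0)=(E,0)$ is equivalent to
\begin{equation}\label{pf}
\lam P_1^{-1}EP_2^{-1}=P_1^{-1}(\lam X_1-X_0)-(\lam X_1-X_0-\delta_DX_1)P_2^{-1}.
\end{equation}
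If $E=0$, the two terms on the right are equal, have no common pole and vanish at infinity. Hence they are zero. So $\cB$ is nonsingular whenever $P_1$ and $P_2$ have disjoint spectra. Integrating \eqref{pf} over $\gamma$ gives $\cT(E)=X_1$, that is, $\cT=(\cB^{-1})_{11}$. At our point $\delta_K$ is nonsingular, and the inertia formula for Schur complements together with \eqref{inv} yields
\[
\imath_+(\cT)=\imath_+(\cB)-\imath_+(\delta_K)=\imath_+(\cB)-kl+|\kappa(I)|.
\]

It remains to show that $\imath_+(\cB)=kl-d(S)$. The operator $\cB$ is nonsingular on all of $\cM(\Lam_S)\times\cM(\Lam_{S^c})$, which is connected by Lemma~\ref{lem:conn}. We may therefore take $P_1$ and $P_2$ modal. Then both sides of the claim are sums over the $kl$ choices of a scalar entry of $P_1$ and a scalar entry of $P_2$, so we may take $k=l=1$.

Let $P_1$ and $P_2$ belong to the pairs $(i,j)$ and $(i',j')$. Since $P_1-P_2=\lam\delta_D+\delta_K$, we have
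\[
\det\cB=-K_1^{-1}(\delta_K+\lam_i\delta_D)(\delta_K+\lam_j\delta_D)=-K_1^{-1}P_2(\lam_i)P_2(\lam_j).
\]
If the pairs do not cross, then $\det\cB<0$, so $\imath_+(\cB)=1$, and $d(S)=0$. If they cross, then $\cB$ is definite with the sign of $\delta_K$. For $i<i'<j<j'$ we get $\imath_+(\cB)=2$ and $d(S)=-1$. For $i'<i<j'<j$ we get $\imath_+(\cB)=0$ and $d(S)=1$.
\end{proof}

\section{An equivalent additive problem}\label{sec:model}

Let $W$ be a complex Hilbert space of dimension $m$. Consider increasing chains $(F_j)$ and $(G_j)$, $0\leq j\leq2m$, of subspaces from $0$ to $W$. The chain $F$ grows by one dimension at each rise, and $G$ grows by one dimension at each fall. Let $u_j$ be a unit vector in the space that grows at step $j$, orthogonal to its predecessor. Define
\[
\cZ=\{(F,G,\xi):\ \xi\in\operatorname{End}(W),\quad \xi F_j\subset G_j\subset F_j\text{ for all }j\},
\qquad
\mu=\sum_{j=1}^{2m}a_ju_ju_j^*+[\xi,\xi^*].
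\]
Geometrically, $\cZ$ is the conormal bundle of a smooth Schubert variety of pairs of flags.

To construct a point of $\cZ$ one chooses the flag $F$, then a line in $F_j/G_{j-1}$ at each fall $j$, and finally a vector $\xi u_j\in G_j$ for each rise $j$. So $\cZ$ is a connected complex submanifold of the product of two flag manifolds and $\operatorname{End}(W)$. As a representation of the stabilizer of a point in $U(W)$, its tangent space is
\begin{equation}\label{tang}
\bigoplus_{\text{rises }j}\Hom(\C u_j,\ W/F_j\oplus G_j)\ \oplus\bigoplus_{\text{falls }j}\Hom(\C u_j,\ F_j/G_j).
\end{equation}
Since $a_1>\cdots>a_{2m}$, the two flag manifolds are K\"ahler coadjoint orbits, with moment maps $\sum a_ju_ju_j^*$ summed over the rises and over the falls. The moment map of the flat space $\operatorname{End}(W)$ is $[\xi,\xi^*]$. Hence $\cZ$ is K\"ahler, and $\mu$ is a moment map for $U(W)$.

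We now add the conjugate pairs. A point of $\cL$ consists of
\begin{itemize}
\item an orthogonal decomposition $\C^n=W\oplus\ell_{m+1}\oplus\cdots\oplus\ell_n$, where the $\ell_l$ are lines;
\item a point $(F,G,\xi)$ of the space $\cZ$ of $W$;
\item a Hermitian matrix $C$ whose compression to $W$ is $\mu$ and whose compression to $\ell_l$ is $a_{2l-1}+a_{2l}$.
\end{itemize}
This is the standard symplectic induction of $\cZ$ from $H=U(m)\times U(1)^{n-m}$ to $U(n)$, that is, the reduction of $T^*U(n)\times\cZ$ by $H$. It is a connected symplectic manifold, with moment map $C$ for $U(n)$. This moment map is proper. Indeed, $\xi$ is strictly triangular with respect to $F$, and therefore
\[
\|\xi\|^2\leq\sum_{\text{rises }j}\tr(\Pi_{F_j}[\xi,\xi^*]).
\]

Let $\cX'(\Lam)\subset\cL$ be the set on which $C=\diag(c)$ with $c\in\cC$, and put $\Phi'=c$. It is nonempty: take a pairing, let $u_i=u_j$ for its real pairs, and take $\xi=0$ and $C$ block diagonal. By the principal cross-section theorem \cite[Section~3]{LMTW}, a nonempty preimage of the open Weyl chamber in a connected Hamiltonian $U(n)$-manifold is a connected symplectic submanifold, on which the restricted map is a moment map for $\mathbb T$. Its symplectic normal space is the tangent space of the coadjoint orbit. We record a point of $\cX'(\Lam)$ by the matrices $\Pi_{F_j},\Pi_{G_j},\Pi_{\ell_l},\xi,C$, where $\xi=0$ on $W^\perp$. Then Lemma~\ref{lem:wall} applies to $\cX'(\Lam)$.

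If $\Pi_I$ commutes with a point of $\cX'(\Lam)$, then each $u_j$ and each $\ell_l$ lies in $\C^I$ or in its orthogonal complement. Let $S$ consist of the $j$ with $u_j\in\C^I$ and the conjugate pairs with $\ell_l\subset\C^I$. The point is then a direct sum of points of $\cX'(\Lam_S)$ and $\cX'(\Lam_{S^c})$, and $\Phi'_I=a_S$. Again we say that it has type $(S,I)$.

\begin{lemma}\label{lem:index2}
At a point of $\cX'(\Lam)$ of type $(S,I)$, the index of $\Phi'_I$ is $|\kappa(I)|-d(S)$.
\end{lemma}

\begin{proof}
Put $V=\C^I$, $k=|I|$, $l=n-k$, $k'=\dim(V\cap W)$ and $l'=m-k'$. The index is the number of negative weights of the circle generated by $\Pi_I$, so it is additive over invariant symplectic direct sums.

On the flag manifolds and on $\operatorname{End}(W)$, the negative directions are those in $\Hom(V,V^\perp)$. By \eqref{tang}, their number in $\cZ$ is
\[
\sum_{\text{rises }j\in S}(l'-\nu_j^c)+\sum_{\text{falls }j\in S}\nu_j^c=k'l'-d(S).
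\]
Induction adds the space $\mathfrak m\oplus\mathfrak m^*$, where $\mathfrak m$ is the tangent space of $U(n)/H$. Its weights come in opposite pairs, and $kl-k'l'$ of them are negative. Passing to the cross-section removes the tangent space of the orbit of $C$, which has $kl-|\kappa(I)|$ negative weights by \eqref{inv}. The total is $|\kappa(I)|-d(S)$.
\end{proof}

\begin{proposition}\label{prop:same}
For generic $\Lam$ we have $\Phi(\cX(\Lam))=\Phi'(\cX'(\Lam))$.
\end{proposition}

\begin{proof}
For $n=1$ both sets consist of the point $a_1+a_2$. Let $n>1$ and $0<|I|<n$, and suppose that $S$ and $S^c$ are admissible. In either space, a point of type $(S,I)$ exists over $c\in\cC$ if and only if $(c_i)_{i\in I}$ and $(c_i)_{i\notin I}$ lie in the images that belong to $\Lam_S$ and $\Lam_{S^c}$. By induction, the same types occur in both spaces. By Lemmas~\ref{lem:index} and~\ref{lem:index2}, the same types are walls. In both spaces a wall of type $(S,I)$ gives the inequality $c_I\geq a_S$, and $\sum c_i=\sum a_j$. Now apply Lemma~\ref{lem:wall}, whose hypotheses hold for $\cX(\Lam)$ by Lemmas~\ref{lem:conn} and~\ref{lem:symp}.
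\end{proof}

\section{Computation of the inequalities}\label{sec:schubert}

As in Horn's problem \cite{Ful,K98}, an inequality will follow from the existence of a subspace in special position. The converse step, from a wall to a transversal intersection, follows the pattern of \cite{Res}. The additional feature here is that the subspace must be invariant under $\xi$.

Fix a point of $\cX'(\Lam)$, an admissible set $S$, and a set $I$ with $|S|=2|I|=2k$. Let $\cY$ be the set of pairs of increasing chains $F_j'\subset F_j$ and $G_j'\subset G_j$, starting from $0$, where $F'$ grows by one dimension exactly at the rises in $S$, and $G'$ exactly at the falls in $S$. Choosing the subspaces in the order of increasing $j$ shows that $\cY$ is a tower of projective bundles. In particular, it is a compact complex manifold. Let $L_j$ be the line added at step $j\in S$, taken orthogonal to the preceding space of its chain. Define the vector bundle
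\[
\cE=\bigoplus_{\text{rises }j\in S}\Hom(L_j,G_j/G_j')\ \oplus\bigoplus_{\text{falls }j\in S}\Hom(L_j,F_j/F_j').
\]
It has a smooth section $s$, induced by $\xi$ at the rises and by the inclusion $G_j\subset F_j$ at the falls. By induction on $j$, the section vanishes exactly when
\begin{equation}\label{sub}
\xi F_j'\subset G_j'\subset F_j'\quad\text{for all }j.
\end{equation}

Let $V$ be the sum of $F_{2m}'$ and the lines $\ell_l$ of the conjugate pairs in $S$. This defines a map from $\cY$ to the Grassmannian of $k$-planes in $\C^n$. There we consider the Schubert variety
\[
\Sigma_I=\big\{V:\ \dim(V\cap\operatorname{span}(e_p,\ldots,e_n))\geq\#\{i\in I:i\geq p\}\text{ for all }p\big\}.
\]
It has codimension $|\kappa(I)|$. Its class $s_{\kappa(I)}(V^*)$ is the Schur polynomial in the Chern roots of the dual tautological bundle \cite{Ful}. We call a point of $\cY$ a \emph{solution} if $s=0$ and $V\in\Sigma_I$. The next lemma computes the corresponding intersection number by iterated residues, a technique for which we refer to \cite{DP}. We write $e(\cE)$ for the Euler class.

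\begin{lemma}\label{lem:count}
We have $\displaystyle\int_\cY e(\cE)\,s_{\kappa(I)}(V^*)=\pm N(S,I)$.
\end{lemma}

\begin{proof}
All indices $i,j$ in this proof are rises or falls in $S$. Let $y_j$ be the first Chern class of $L_j^*$. The Chern roots of $V^*$ are the $y_j$ of the rises, and a zero for each conjugate pair in $S$. For a formal variable $y$, the homogenized Chern polynomials of $F_j/F'_{j-1}$ and $G_j/G'_{j-1}$ are
\[
f_j(y)=\frac{y^{\dim F_j}}{\prod_{\text{rises }i<j}(y-y_i)},\qquad
g_j(y)=\frac{y^{\dim G_j}}{\prod_{\text{falls }i<j}(y-y_i)},
\]
expanded in powers of $1/y$. At a rise $j$, the summand of $\cE$ has Euler class $g_j(y_j)$, and integration over the fibre $\mathbb P(F_j/F'_{j-1})$ means dividing by $f_j(y_j)$ and taking the coefficient of $y_j^{-1}$. At a fall, $f_j$ and $g_j$ exchange their roles. Moreover $\dim F_j-\dim G_j=\nu_j$, which equals $h_j$ at a rise and $h_j-1$ at a fall. So the integral is the coefficient of $\prod y_j^{-1}$ in
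\[
s_{\kappa(I)}(V^*)\prod_{\text{rises }i}y_i^{-h_i}\prod_{\text{falls }j}y_j^{h_j-1}\cdot
\frac{\prod_{i<j\text{ of the same kind}}(y_j-y_i)}{\prod_{i<j\text{ of different kinds}}(y_j-y_i)},
\]
expanded in the region where $|y_i|\ll|y_j|$ for $i<j$.

By Cauchy's formula, the last factor is $\pm\det[1/(y_j-y_i)]$, with rows indexed by the rises $i$ and columns by the falls $j$. The coefficient of $y_j^{-1}$ in $y_j^{h_j-1}/(y_j-y_i)$ is $y_i^{h_j-1}$ if $i<j$, and it is zero if $i>j$. Therefore only those terms of the determinant survive that correspond to pairings $\pi$ of $S$. Such a term contributes the coefficient of $\prod_{(i,j)\in\pi}y_i^{h_i-h_j}$ in $s_{\kappa(I)}(V^*)$, which is $\mathsf K_{\kappa(I),w(\pi)}$. Up to a factor independent of $\pi$, its sign is that of the permutation $i_1j_1i_2j_2\cdots$ formed from the pairs, which is $(-1)^{\operatorname{cr}(\pi)}$.
\end{proof}

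\begin{lemma}\label{lem:ineq}
\emph{(a)} If $N(S,I)\neq0$, then $\Phi_I'\geq a_S$ on $\cX'(\Lam)$.

\emph{(b)} If $\cX'(\Lam)$ has a wall of type $(S,I)$, then $|N(S,I)|=1$.
\end{lemma}

\begin{proof}
(a) If there were no solution, then $\cY$ would be covered by an open set on which $e(\cE)$ vanishes and an open set on which $s_{\kappa(I)}(V^*)$ vanishes. The product of these classes would be zero. By Lemma~\ref{lem:count}, a solution therefore exists.

For a solution, \eqref{sub} shows that $V\cap W=F'_{2m}=G'_{2m}$ is invariant under $\xi$. Hence $\tr(\Pi_V[\xi,\xi^*])\geq0$. Also $\tr(\Pi_V\Pi_{F_j})\geq\dim F_j'$ and $\tr(\Pi_V\Pi_{G_j})\geq\dim G_j'$, with equality for $j=2m$. Since the $a_j$, $j\leq 2m$, decrease, summation by parts gives the first inequality in
\begin{equation}\label{chain}
a_S\leq\tr(\Pi_VC)\leq c_I .
\end{equation}
The second follows in the same way from $V\in\Sigma_I$. As the $c_i$ decrease strictly, it is an equality only if $V=\C^I$.

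(b) Apply the construction at the wall. There $c_I=a_S$, so \eqref{chain} forces $V=\C^I$. The only solution is thus $F_j'=\C^I\cap F_j$, $G_j'=\C^I\cap G_j$. Counting dimensions step by step and using Lemma~\ref{lem:index2}, we find
\[
\dim\cY-\operatorname{rank}\cE=d(S)=|\kappa(I)|.
\]
The variety $\Sigma_I$ is smooth at $\C^I$. So it suffices to show that a tangent vector of $\cY$ at the solution is zero if $ds$ annihilates it and its image is tangent to $\Sigma_I$. The solution is then a transversal intersection, and the integral in Lemma~\ref{lem:count} is $\pm1$.

Near the solution we have $F_j'=F'_{2m}\cap F_j$ and $G_j'=G'_{2m}\cap G_j$, so $\cY$ is locally a product of two Schubert cells. A tangent vector is a pair of maps $\varphi,\psi:V\cap W\to V^\perp\cap W$, which we extend by zero to $\C^n$. Here $\varphi$ preserves every $F_j$ and $\psi$ preserves every $G_j$. If $ds$ annihilates this vector, then \eqref{sub} holds to first order, by the same induction on $j$. For $j=2m$ this gives $\varphi=\psi$ and $[\xi,\varphi]=0$.

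For a Hermitian matrix $B$ with eigenvalues $b_p$ we have, in an orthonormal eigenbasis,
\begin{equation}\label{comm}
\tr(B[\varphi^*,\varphi])=\sum_{p,q}(b_p-b_q)|\varphi_{qp}|^2 .
\end{equation}
Since $\varphi$ preserves both chains, this is nonpositive for $B=\sum a_ju_ju_j^*$, summed over the rises or over the falls. Furthermore,
\[
\tr([\xi,\xi^*][\varphi^*,\varphi])=\|[\xi,\varphi]\|^2-\|[\xi^*,\varphi]\|^2\leq0 .
\]
The matrix $[\varphi^*,\varphi]$ is supported on $W$, so $\tr(C[\varphi^*,\varphi])=\tr(\mu[\varphi^*,\varphi])\leq0$. On the other hand, tangency to $\Sigma_I$ means that $\varphi e_p\in\operatorname{span}(e_q:q>p)$ for all $p$. By \eqref{comm} with $B=C$, the same trace is positive unless $\varphi=0$. Hence $\varphi=\psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\Lam$ be generic and $c\in\cC$. By Proposition~\ref{prop:same} and Lemma~\ref{lem:ineq}(a), the conditions \eqref{horn} are necessary for $c\in\Phi(\cX(\Lam))$. By Proposition~\ref{prop:same} and Lemmas~\ref{lem:wall} and~\ref{lem:ineq}(b), the equation and the inequalities with $|N(S,I)|=1$ are sufficient. We now remove the genericity assumptions.

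\emph{Necessity.} Let the eigenvalues of $P$ avoid $[0,\infty)$. This is an open condition on $(D,K)$. The pairs for which $P$ or $K$ has a multiple eigenvalue, or for which two disjoint pairs of eigenvalues of $P$ have equal products, lie in a proper algebraic subset. Hence $(D,K)$ is a limit of pairs covered by the generic case. Along a subsequence, the rises and falls are fixed and the $\lam_j$ converge. The limit is a marked spectrum that satisfies \eqref{horn}. If the eigenvalues of $P$ are simple, its marking is the sign characteristic of $P$.

\emph{Sufficiency.} Let $\Lam$ and $c$ satisfy the equation and the inequalities with $|N(S,I)|=1$. Choose a generic $\Lam'$ with the same rises and falls, and a point $c'\in\Phi(\cX(\Lam'))$. For $0<t<1$ put
\[
a^t=(1-t)a+ta',\qquad c^t=(1-t)c+tc'\in\cC .
\]
If a conjugate pair of $\Lam$ has arguments $\pm\vartheta$ with $0<\vartheta\leq\pi$, give it the arguments $\pm((1-t)\vartheta+t\pi/2)$. This defines marked spectra $\Lam^t$, which are generic for all but finitely many $t$. The conditions are linear in $(a,c)$, so they hold for $(a^t,c^t)$. The generic case provides pairs $(D_t,K_t)$, and these are bounded by \eqref{bound}. Any limit point as $t\to0$ has the required eigenvalues and frequencies. If the $\lam_j$ are distinct, it also has the required sign characteristic.

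\emph{Real coefficients.} The Helton--Vinnikov theorem \cite{HV,LPR} says the following. Let $f$ be a real ternary form of degree $n$ with $f(1,0,0)=1$, such that $f(\cdot,y,z)$ has only real zeros for all real $y,z$. Then $f=\det(xI_n+yD'+zK')$ with real symmetric $D',K'$. Apply this to $f=\det(xI_n+yD+zK)$. The matrix $K'$ has the same eigenvalues as $K$, and $\lam^2I_n+\lam D'+K'$ has the same determinant and inertia as $P(\lam)$ for all real $\lam$. If the given $M$ and $K$ are real, the reduction to $M=I_n$ can be made by a real congruence, and a real orthogonal similarity turns $K'$ into $K$.
\end{proof}

\section{Overdamped problems and examples}\label{sec:hyp}

Following \cite{AMT}, we call $P$ \emph{overdamped} if $M>0$, $D>0$, $K\geq0$ and $P(\tau)<0$ for some real $\tau$. Its eigenvalues are then real and nonpositive. There are $n$ of negative type to the left of $\tau$ and $n$ of positive type to the right. For $n=1$ the product of the two eigenvalues is $\omega^2$. The next theorem is the exact matrix version of this relation. It allows a singular stiffness matrix, as in \cite{AMT}.

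\begin{theorem}\label{thm:over}
Let $M>0$, $K\geq0$ and $\lam_1\leq\cdots\leq\lam_n<\lam_{n+1}\leq\cdots\leq\lam_{2n}\leq0$. The following are equivalent.
\begin{itemize}
\item[(a)] There is a matrix $D>0$ such that $\lam^2M+\lam D+K$ is overdamped with eigenvalues $\lam_1,\ldots,\lam_{2n}$.
\item[(b)] There are positive semidefinite matrices $A$ and $B$, with eigenvalues $|\lam_1|,\ldots,|\lam_n|$ and $|\lam_{n+1}|,\ldots,|\lam_{2n}|$, such that $AB$ and $M^{-1}K$ have the same eigenvalues.
\end{itemize}
If $K>0$ and $\lam_{2n}<0$, they are also equivalent to
\begin{itemize}
\item[(c)] The lists $(\log|\lam_j|)_{j\leq n}$, $(\log|\lam_j|)_{j>n}$ and $(\log\omega_i^2)_{i\leq n}$ are the eigenvalues of two Hermitian matrices and of their sum. That is, they satisfy Horn's trace equation and inequalities.
\end{itemize}
\end{theorem}

\begin{proof}
The equivalence of (b) and (c) for positive data is Klyachko's theorem \cite{K00}, applied to the singular values of $A^{1/2}B^{1/2}$. The description by Horn's inequalities is the theorem of \cite{K98,KT}.

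Let $M=I_n$, and mark $1,\ldots,n$ as rises and the other indices as falls. Suppose first that $\Lam$ is generic and that $K>0$ has simple eigenvalues. Then $P$ has this sign characteristic if and only if $P(\tau)<0$ for $\lam_n<\tau<\lam_{n+1}$. In that case
\begin{equation}\label{Dpos}
D>|\tau|I_n+K/|\tau|>0 .
\end{equation}
In the additive problem we have $W=F_n=\C^n$ and $G_n=0$. Hence $\xi=0$, and the two flags are unrestricted. So $C$ is an arbitrary sum of two Hermitian matrices with eigenvalues $(a_j)_{j\leq n}$ and $(a_j)_{j>n}$. Proposition~\ref{prop:same} now gives the equivalence of (a) and (c).

In general, consider the data formed by the $\lam_j$, with $\lam_n<\lam_{n+1}$, and the eigenvalues of $K$. The data satisfying (b) form a relatively closed set by compactness. So do the data satisfying (a). Indeed, \eqref{bound} provides a convergent subsequence of coefficients. For $\tau$ in the limiting gap, the limit $P(\tau)$ is negative semidefinite and nonsingular, and \eqref{Dpos} holds. Perturbing $(D,K)$ or $(A,B)$ shows that the generic data just treated are dense in both sets. Hence the sets are equal.
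\end{proof}

\begin{remark}
In the overdamped case every rise precedes every fall, and the rises, as well as the falls, have distinct levels. By the Jacobi--Trudi formula, $\pm N(S,I)$ is then the coefficient of $s_{\kappa(I)}$ in a skew Schur function, which is a Littlewood--Richardson coefficient. At the other extreme, if $m=0$, then $w(\pi)=0$, and $N(S,I)\neq0$ only for $I=\{1,\ldots,k\}$. Then \eqref{horn} consists of the Weyl--Horn conditions.
\end{remark}

The next example belongs to neither of these two cases.

\begin{example}
Let $n=m=3$, with rises $1,2,4$ and falls $3,5,6$. The levels are $1,2,2,2,2,1$. Take $I=\{1,3\}$, so that $\kappa(I)=(1,0)$. The set $S=\{2,3,4,6\}$ has the single pairing $(2,3),(4,6)$, and $N(S,I)=1$. The set $S=\{2,4,5,6\}$ has two pairings, whose contributions cancel, so it gives no inequality. Going through all $S$ and $I$ and removing redundant inequalities, we find that \eqref{horn} consists of the product equation and
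\[
\omega_1^2\geq\max\{\lam_1\lam_6,\lam_2\lam_3\},\qquad
\lam_2\lam_6\leq\omega_2^2\leq\lam_1\lam_5,\qquad
\omega_3^2\leq\min\{\lam_1\lam_6,\lam_4\lam_5\}.
\]
\end{example}

\begin{remark}\label{rem:psd}
If $M,K>0$ and $D\geq0$, then no eigenvalue lies in $[0,\infty)$. So the conditions of Theorem~\ref{main} are necessary for every semidefinite damping, of any rank. Outside the overdamped case they need not be sufficient for it. Let $M=I_2$ and $K=\diag(\omega^2,\omega^{-2})$. By Theorem~\ref{main}, for every $\omega$ there is a Hermitian $D$ with $\det P(\lam)=(\lam+1)^4$. The coefficient of $\lam^2$ gives $\det D=6-\omega^2-\omega^{-2}$, so every such $D$ is indefinite when $\omega$ is large.
\end{remark}

\section{Conclusion}

For positive definite $M$ and $K$, the spectra in $\C\setminus[0,\infty)$ that Hermitian damping can produce are described by the explicit conditions \eqref{horn}. For simple spectra these conditions also determine the possible sign characteristics. For overdamped systems the problem is equivalent to the multiplicative Horn problem, also when $K$ is singular. We have not determined the attainable Jordan structures, nor the additional conditions imposed by a rank bound on $D$ or, outside the overdamped case, by $D\geq0$.

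\end{document}
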